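# Omniprediction without the Swap, or Multicalibration up to Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Kim and Reingold proved that swap omniprediction for convex losses is equivalent to swap multicalibration, and asked for a characterization of standard omniprediction. Casacuberta et al. recently showed that an omnipredictor may itself violate even the weakest fairness conditions. We show that multicalibration nevertheless characterizes standard omniprediction, with errors that agree up to absolute constants.

A predictor is an omnipredictor for convex Lipschitz losses, with actions of any dimension, if and only if it does as well on every bounded proper loss as some swap multicalibrated forecast, which may use side information. A calibrated predictor is such an omnipredictor if and only if its predictions can be redistributed, among examples with the same label, so that they become swap multicalibrated. For scalar actions, the setting of the original question, we characterize all omnipredictors by letting the redistribution depend on the hypothesis, and we show that this dependence is needed. Applied to each level set, our main theorem recovers the equivalence of the two swap notions, with a linear loss in parameters in place of a quadratic one, and for any number of labels.

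## 1 Introduction

Omniprediction [GKR+22] asks one predictor to solve many agnostic learning problems. Let $k_\ell(v)$ be the best action for the loss $\ell$ when the label equals $1$ with probability $v$. A predictor $p$ is an $(\mathcal L,\mathcal C,\varepsilon)$-omnipredictor if

$$\mathbf E[\ell(\mathbf y,k_\ell(p(\mathbf x)))]\le \mathbf E[\ell(\mathbf y,c(\mathbf x))]+\varepsilon\qquad\text{for all }\ell\in\mathcal L,\ c\in\mathcal C.$$

The first omnipredictors came from algorithmic fairness. Multicalibration [HKRR18] requires that, on each level set of $p$, the residual $\mathbf y-p(\mathbf x)$ be uncorrelated with $\mathcal C$. It implies omniprediction for all convex Lipschitz losses [GKR+22].

The main theorem of Gopalan, Kim and Reingold [GKR23] is a converse for a stronger guarantee. In *swap* omniprediction, the adversary chooses a new loss and a new hypothesis on each level set of $p$. They proved that this is equivalent to swap multicalibration, and to swap agnostic learning of the squared loss. They left open whether standard omniprediction for convex losses has a multi-group characterization.

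Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala [CGK+26] ruled out the most direct kind of answer. An omnipredictor need not even satisfy $\mathbf E[p(\mathbf x)]\approx\mathbf E[\mathbf y]$, so it need not be calibrated, multiaccurate or multicalibrated. Their counterexample starts from a multicalibrated predictor and improves it on every proper loss. This suggests a different question: *does every omnipredictor arise by improving on something multicalibrated?*

**Multicalibration as a certificate.** We prove that it does. The loss of $p$ depends only on the joint law of $(p(\mathbf x),\mathbf y)$. Exchanging the predictions of two equally likely examples with the same label therefore preserves omniprediction, although it can destroy multicalibration. For calibrated predictors, we show that this symmetry is the only difference between the two notions. For general predictors, the only further difference is that $p$ may do strictly better than its multicalibrated certificate. The dimension of the action space determines whether one certificate serves all of $\mathcal C$ or each hypothesis needs its own.

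## 2 Our Contributions: Certifying and Characterizing Omniprediction

We first give the definitions, and then describe the results and their relation to earlier work.

**Preliminaries.** Examples $(\mathbf x,\mathbf y)$ are drawn from an arbitrary distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. The predictor $p:\mathcal X\to[0,1]$ has finite range $V$, and $\mathbf p=p(\mathbf x)$. A function $f(y,\cdot)$ of the label is extended affinely by $f(v,\cdot)=(1-v)f(0,\cdot)+vf(1,\cdot)$.

The class $\mathcal C$ consists of measurable functions $\mathcal X\to[-1,1]$. It contains $0$ and $1$ and is closed under negation. We write $\mathrm{Lin}(\mathcal C,W)$ for its finite linear combinations with coefficients of $\ell_1$ norm at most $W$.

### 2.1 Definitions of Losses, Forecasts and Rearrangements

#### Omniprediction

**Definition 2.1 (Nice losses).** For $B>0$, the class $\mathcal L^d(B)$ consists of the losses $\ell:\{0,1\}\times\mathbb R^d\to\mathbb R$ that are convex in the action and admit a product $I$ of closed intervals such that:

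1. $\ell(y,\Pi t)\le\ell(y,t)$, where $\Pi$ clips each coordinate to $I$;
2. $\ell(y,\cdot)$ is $1$-Lipschitz on $I$ in the norm $\|\cdot\|_\infty$;
3. $|\ell(1,t)-\ell(0,t)|\le B$ on $I$.

Each loss comes with minimizers $k_\ell(v)\in I$ of $\ell(v,\cdot)$. Our results hold however ties are broken.

The class $\mathcal L^1(B)$ is the class $\mathcal L_{\mathsf{cvx}}(B)$ of [GKR23]. In dimension $d$, the competitor uses one hypothesis per coordinate.

**Definition 2.2 (Omniprediction error).** For a class $\mathcal H$, let

$$\mathrm{Reg}(\mathbf p;\ell,h)=\mathbf E[\ell(\mathbf y,k_\ell(\mathbf p))-\ell(\mathbf y,h(\mathbf x))],\qquad
\mathsf{OP}_d(p,\mathcal H)=\sup_{\ell\in\mathcal L^d(2),\ h\in\mathcal H^d}\mathrm{Reg}(\mathbf p;\ell,h).$$

The swap omniprediction error $\mathsf{sOP}(p,\mathcal H)$ is the average over $v\sim\mathbf p$ of $\mathsf{OP}_1(p,\mathcal H)$, computed under $\mathcal D$ conditioned on $\mathbf p=v$.

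The error $\mathsf{OP}_d$ is nonnegative and nondecreasing in $d$.

#### Forecasts

**Definition 2.3 (Forecast).** A *forecast* is a random variable $\mathbf q\in[0,1]$ with finitely many values, jointly distributed with $(\mathbf x,\mathbf y)$. It is *calibrated* if $\mathbf E[\mathbf y\mid\mathbf q]=\mathbf q$. Its swap multicalibration error for a class $\mathcal F$ is

$$\mathsf{sMCE}(\mathbf q,\mathcal F)=\sum_v\ \sup_{c\in\mathcal F}\big|\mathbf E[c(\mathbf x)(\mathbf y-v)\mathbf 1\{\mathbf q=v\}]\big|.$$

For a single function we write $\mathsf{MCE}(\mathbf q,c)=\mathsf{sMCE}(\mathbf q,\{c\})$.

A forecast can be viewed as a predictor that sees extra features, which may be correlated with the label. When $\mathbf y$ is a function of $\mathbf x$, it is simply a randomized predictor. The forecast $\mathbf q=\mathbf y$ is always multicalibrated, so a useful certificate must also be weak enough for $p$ to match it.

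#### Domination and Rearrangement

Let $\Sigma$ be the set of *proper losses* $\sigma:\{0,1\}\times[0,1]\to[0,1]$, those with $\sigma(v,v)\le\sigma(v,u)$ for all $u,v$.

**Definition 2.4.** Let

$$\mathrm{gap}(\mathbf p,\mathbf q)=\sup_{\sigma\in\Sigma}\mathbf E[\sigma(\mathbf y,\mathbf p)-\sigma(\mathbf y,\mathbf q)]\ \ge 0.$$

We say that $\mathbf p$ *dominates* $\mathbf q$ if the gap is zero. A forecast $\mathbf q$ is a *rearrangement* of a forecast $\mathbf r$, written $\mathbf q\simeq\mathbf r$, if $(\mathbf q,\mathbf y)$ and $(\mathbf r,\mathbf y)$ have the same law.

Neither notion refers to $\mathcal C$. Rearranging a forecast changes neither its calibration nor the gap.

### 2.2 Characterizing Omniprediction

In each equivalence below, the errors agree up to absolute constant factors.

**Removing the swap.** Our main result applies to every predictor, distribution and bounded class.

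**Theorem 1 (Informal statement of Theorems 4.1 and 4.2).** *The following are equivalent:*

- *$p$ is an omnipredictor against linear combinations of $\mathcal C$, for nice convex losses of every dimension.*
- *$p$ dominates a $\mathcal C$-swap multicalibrated forecast.*

*If $p$ is calibrated, both hold exactly when $p$ has a $\mathcal C$-swap multicalibrated rearrangement.*

The certificate can be chosen with values in $V$. On a single level set, the only such forecast is $p$ itself. Hence the theorem contains the equivalence of swap omniprediction and swap multicalibration. It improves the bound $\mathsf{sMCE}=O(\sqrt{\mathsf{sOP}})$ of [GKR23] to $\mathsf{sMCE}\le\mathsf{sOP}$ (Corollary 4.3).

**Scalar actions.** The question in [GKR23] concerns $d=1$. There, the order of two quantifiers changes.

**Theorem 2 (Informal statement of Theorem 5.1).** *The following are equivalent:*

- *$p$ is an $(\mathcal L_{\mathsf{cvx}},\mathcal C)$-omnipredictor.*
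- *$p$ dominates a calibrated forecast that has, for each $c\in\mathcal C$, a rearrangement multicalibrated for $c$.*

When $\mathcal C$ is convex, it follows that every omnipredictor dominates a single forecast that is calibrated and multiaccurate for all of $\mathcal C$ (Corollary 5.5).

**Separations.** Section 6 shows that two features of these statements cannot be removed. The certificate may need side information. Also, scalar omniprediction does not always admit one multicalibrated certificate for the whole class.

### 2.3 Discussion and Related Work

**Converses to omniprediction.** The closest works are [GKR23] and [CGK+26]. Besides their separation, the authors of [CGK+26] characterize the stronger notion of loss outcome indistinguishability (loss OI) from [GHK+23]. They also show that omniprediction survives moving predictions toward the Bayes optimum, which is a special case of domination.

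Their separation concerns conditions on $p$ itself, so it is consistent with our results. In their parity example, $p$ equals $1$ on positives and $1/2$ on negatives, and the certificate is the constant $1/2$.

| Guarantee for $p$ | Equivalent multi-group condition | Reference |
|---|---|---|
| Swap omniprediction | $p$ is swap multicalibrated | [GKR23]; linear bounds in Corollary 4.3 |
| Loss OI | $p$ satisfies a form of calibrated multiaccuracy | [GHK+23, CGK+26] |
| Omniprediction, all dimensions | $p$ dominates a swap multicalibrated forecast | Theorem 4.1 |
| Omniprediction, scalar actions | $p$ dominates a calibrated forecast that can be rearranged for each $c$ | Theorem 5.1 |

**Rates.** Much of the work following [GKR23] studies regret and sample complexity [GJRR24, LSS25, OKK25, Oko26a, Oko26b], including multiclass prediction [HTY26]. Our theorems compare the errors of a given predictor, and we claim no new learning rates. The lower bound of [GJRR24] for swap omniprediction goes through calibration error, and is a precursor of Corollary 4.3.

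**Sources of the techniques.**

- The sufficiency direction, Lemma 3.1, is the Jensen argument of [GKR+22, GKR23]. The converses are our contribution.
- Comparing forecasts on all decision problems goes back to Blackwell [Bla53]. Quantities like our gap appear in [HW24, FT25].
- Our use of minimax follows Nisan's proof of the hardcore lemma [Imp95] and its descendants for pseudoentropy [VZ12]. For a calibrated forecast with values in $\{0,1/2,1\}$, the middle level of a multicalibrated rearrangement is a hardcore measure. The works [CDV24, HV25] derive such objects from multi-group conditions.
- Lemma 4.5 is a form of Kantorovich duality, akin to the dual descriptions of the convex order in [Str65, GRST17].
- Section 5 uses the decomposition of proper losses into thresholds [Sch89, KLST23]. Its slope constraints are a discrete form of the convexity conditions in [RW10].
- Lemma 6.2 exploits the known fact that one-dimensional projections do not determine the convex order [KM98].

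### Organization of Manuscript

Section 3 collects basic properties of forecasts. Section 4 proves Theorem 1 and its consequences. Section 5 proves Theorem 2, and Section 6 gives the separations.

## 3 Properties of Forecasts

We first show that a certificate yields omniprediction.

**Lemma 3.1.** *Let $\mathcal F$ be any class of functions $\mathcal X\to[-1,1]$ and let $\mathbf q$ be a forecast. For $\ell\in\mathcal L^d(B)$ and $h\in\mathrm{Lin}(\mathcal F,W)^d$,*

$$\mathrm{Reg}(\mathbf p;\ell,h)\le 2B\,\mathrm{gap}(\mathbf p,\mathbf q)+2W\,\mathsf{sMCE}(\mathbf q,\mathcal F)+2(W+B)\,\mathsf{MCE}(\mathbf q,1).$$

*Proof.* The function $\sigma(y,v)=\ell(y,k_\ell(v))$ is proper. Its values lie in an interval of length $2B$, because

$$\sigma(y,u)\le\sigma(u,u)+B\le\sigma(u,v)+B\le\sigma(y',v)+2B.$$

Hence $\mathrm{Reg}(\mathbf p;\ell,h)\le 2B\,\mathrm{gap}(\mathbf p,\mathbf q)+\mathrm{Reg}(\mathbf q;\ell,h)$.

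Now condition on $\mathbf q=v$. Let $\pi=\mathbf E[\mathbf y]$, $\beta=|\pi-v|$ and $\alpha=\sup_{c\in\mathcal F}|\mathbf E[c(\mathbf x)(\mathbf y-v)]|$. Let $z=\mathbf E[h(\mathbf x)]$ and $z_y=\mathbf E[h(\mathbf x)\mid\mathbf y=y]$. For each label of positive probability,

$$\Pr[\mathbf y=y]\,\|z_y-z\|_\infty=\|\mathbf E[h(\mathbf x)(\mathbf y-\pi)]\|_\infty\le W(\alpha+\beta).$$

Jensen's inequality and conditions 1 and 2 give

$$\mathbf E[\ell(\mathbf y,h(\mathbf x))]\ge\sum_y\Pr[\mathbf y=y]\,\ell(y,\Pi z_y)\ge\ell(\pi,\Pi z)-2W(\alpha+\beta).$$

Condition 3 and the optimality of $k_\ell(v)$ give

$$\ell(\pi,\Pi z)\ge\ell(v,\Pi z)-B\beta\ge\ell(v,k_\ell(v))-B\beta\ge\ell(\pi,k_\ell(v))-2B\beta.$$

Averaging over $v$ finishes the proof. ∎

**Minimax over forecasts.** We use the following theorem [Fan53]. Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $Z$ be a nonempty convex set. If $\Phi:K\times Z\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_K\sup_Z\Phi=\sup_Z\min_K\Phi$.

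Identify a forecast with values in a finite set $U$ with the functions $Q_u(x,y)=\Pr[\mathbf q=u\mid x,y]$. These form a closed, bounded, convex subset of $L^2(\mathcal D)^U$, which is therefore weakly compact. The rearrangements of a given forecast form a closed convex subset of it. For bounded functions $g_u$, the quantity $\mathbf E[g_{\mathbf q}(\mathbf x,\mathbf y)]=\sum_u\langle Q_u,g_u\rangle$ is affine and weakly continuous. So the minimax theorem applies to both sets, and the minima over them below are attained. Over all forecasts with values in $U$,

$$\min_{\mathbf q}\mathbf E[g_{\mathbf q}(\mathbf x,\mathbf y)]=\mathbf E\big[\min_{u\in U}g_u(\mathbf x,\mathbf y)\big].\tag{1}$$

**Cube losses.** A *cube loss* is a loss that is convex and Lipschitz on all of $\mathbb R^d$, with actions restricted to $[-1,1]^d$. Thus $k_\ell(v)$ minimizes over the cube. If $\ell$ is a $1$-Lipschitz cube loss, then

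$$\tilde\ell(y,t)=\ell(y,t)-\ell(y,0)+2\,\mathrm{dist}_\infty(t,[-1,1]^d)$$

belongs to $\mathcal L^d(2)$, with $I$ the cube. Its minimizers are exactly those of $\ell$ over the cube, and we take $k_\ell=k_{\tilde\ell}$. The two losses have the same regret against $[-1,1]$-valued hypotheses. So $\mathsf{OP}_d$ bounds the regret of every $1$-Lipschitz cube loss.

**Thresholds.** For a forecast $\mathbf q$, let $G_{\mathbf q}(\theta)=\mathbf E[(\mathbf y-\theta)\mathbf 1\{\mathbf q>\theta\}]$.

**Lemma 3.2.** *Let $\gamma\ge0$. If $G_{\mathbf q}(\theta)\le G_{\mathbf p}(\theta)+\gamma$ for all but finitely many $\theta\in(0,1)$, then $\mathrm{gap}(\mathbf p,\mathbf q)\le2\gamma$.*

*Proof.* Let $0=w_0<\dots<w_N=1$ include all values of $\mathbf p$ and $\mathbf q$, and fix $\sigma\in\Sigma$. The affine function $s\mapsto\sigma(s,w_{j+1})-\sigma(s,w_j)$ is nonnegative at $w_j$ and nonpositive at $w_{j+1}$. So it equals $\omega_j(\theta_j-s)$ for some $\omega_j\ge0$ and $\theta_j\in[w_j,w_{j+1}]$. The slopes telescope, so $\sum_j\omega_j\le2$. We obtain

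$$\mathbf E[\sigma(\mathbf y,\mathbf p)-\sigma(\mathbf y,\mathbf q)]=\sum_j\omega_j\,\mathbf E\big[(\mathbf y-\theta_j)(\mathbf 1\{\mathbf q>w_j\}-\mathbf 1\{\mathbf p>w_j\})\big].$$

The $j$th expectation is the limit of $G_{\mathbf q}(\theta)-G_{\mathbf p}(\theta)$ as $\theta\to\theta_j$ within $(w_j,w_{j+1})$. It is therefore at most $\gamma$. ∎

## 4 Omniprediction and Dominating a Multicalibrated Forecast are Equivalent

### 4.1 Statement of Equivalence

Define the error of the best certificate, over forecasts with values in $V$, by

$$\Delta(p,\mathcal C)=\min_{\mathbf q}\Big\{\tfrac12\,\mathrm{gap}(\mathbf p,\mathbf q)+\mathsf{sMCE}(\mathbf q,\mathcal C)\Big\}.$$

**Theorem 4.1.** *For every predictor $p$ and every $d\ge|V|$,*

$$\Delta(p,\mathcal C)\ \le\ \mathsf{OP}_d(p,\mathrm{Lin}(\mathcal C,1))\ \le\ 8\,\Delta(p,\mathcal C).$$

*Moreover, for all $d$, $B$ and $W$, the regret of $p$ for $\mathcal L^d(B)$ against $\mathrm{Lin}(\mathcal C,W)^d$ is at most $4(W+B)\Delta(p,\mathcal C)$.*

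**Theorem 4.2.** *If $p$ is calibrated, then*

$$\min_{\mathbf q\simeq\mathbf p}\mathsf{sMCE}(\mathbf q,\mathcal C)\ \le\ \sup_d\mathsf{OP}_d(p,\mathcal C)\ \le\ 2\min_{\mathbf q\simeq\mathbf p}\mathsf{sMCE}(\mathbf q,\mathcal C).$$

**Corollary 4.3.** *For every predictor $p$,*

$$\mathsf{sMCE}(\mathbf p,\mathcal C)\le\mathsf{sOP}(p,\mathrm{Lin}(\mathcal C,1))\le8\,\mathsf{sMCE}(\mathbf p,\mathcal C).$$

The proof in [GKR23] passes through the squared loss, where a square root is unavoidable. A constant predictor with bias $\alpha$ has squared-loss regret only $\alpha^2$ against constants.

#### 4.1.1 Preliminary Results

The main step turns a proper loss, together with one test for each prediction value, into a single convex loss. Since $p$ may be miscalibrated, we must control the optimal actions exactly.

**Lemma 4.4.** *For every $\sigma\in\Sigma$ and every $(h_v)_{v\in V}$ with $h_v\in\mathrm{Lin}(\mathcal C,1)$,*

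$$\mathbf E\big[\tfrac12\sigma(\mathbf y,\mathbf p)\big]-\mathbf E\Big[\max_{v\in V}\big\{\tfrac12\sigma(\mathbf y,v)+(v-\mathbf y)h_v(\mathbf x)\big\}\Big]\le\mathsf{OP}_{|V|}(p,\mathrm{Lin}(\mathcal C,1)).\tag{2}$$

*Proof.* The left side is continuous under uniform limits of $\sigma$. After mixing $\sigma$ with a small multiple of $(y-v)^2$, we may therefore assume that $\sigma(v,v)<\sigma(v,u)$ for $u\ne v$.

Write $\partial\sigma(u)=\sigma(1,u)-\sigma(0,u)$. For $u\in V$, define the action $t^u\in[-1,1]^V$ by

$$t^u_v=\tfrac12\big(\partial\sigma(v)-\partial\sigma(u)\big).$$

Since $\sigma(y,u)=\sigma(v,u)+(y-v)\partial\sigma(u)$ for all $u$ and $v$, we have

$$\tfrac12\sigma(y,v)+(v-y)t^u_v=\tfrac12\sigma(y,u)-\tfrac12\big(\sigma(v,u)-\sigma(v,v)\big).\tag{3}$$

For $\eta>0$, consider the $1$-Lipschitz cube loss

$$\ell_\eta(y,t)=\frac1{1+\eta}\max_{v\in V}\Big\{\tfrac12\sigma(y,v)+(v-y)t_v+\eta\|t-t^v\|_\infty\Big\}.$$

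By (3), for small $\eta$ the maximum at $t=t^u$ is attained by $v=u$. So $(1+\eta)\ell_\eta(y,t^u)=\frac12\sigma(y,u)$ for both labels. For any $t$, keeping only the term $v=u$ and averaging over the label gives

$$(1+\eta)\,\ell_\eta(u,t)\ge\tfrac12\sigma(u,u)+\eta\|t-t^u\|_\infty.$$

Thus $t^u$ is the unique optimal action at $u$, and $p$ suffers loss $\mathbf E[\frac12\sigma(\mathbf y,\mathbf p)]/(1+\eta)$. As $\eta\to0$, its regret against $(h_v)_{v\in V}$ tends to the left side of (2). ∎

For calibrated forecasts we can use arbitrary potentials in place of a proper loss.

**Lemma 4.5.** *Let $\mathbf r$ be a calibrated forecast and let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[-1,1]$. Then*

$$\min_{\mathbf q\simeq\mathbf r}\mathsf{sMCE}(\mathbf q,\mathcal F)\le\sup_{\ell,h}\mathrm{Reg}(\mathbf r;\ell,h),$$

*where $h$ ranges over tuples of distinct members of $\mathcal F$, and $\ell$ over $1$-Lipschitz cube losses.*

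*Proof.* Let $U$ be the support of $\mathbf r$. For a forecast $\mathbf q$ with values in $U$, a function $f:\{0,1\}\times U\to\mathbb R$, and $g_u\in\mathrm{Lin}(\mathcal F,1)$, set

$$\Phi(\mathbf q;f,g)=\mathbf E\big[f(\mathbf y,\mathbf r)-f(\mathbf y,\mathbf q)+(\mathbf y-\mathbf q)g_{\mathbf q}(\mathbf x)\big].$$

The supremum over $(f,g)$ equals $\mathsf{sMCE}(\mathbf q,\mathcal F)$ if $\mathbf q\simeq\mathbf r$, and is infinite otherwise. By minimax and (1),

$$\min_{\mathbf q\simeq\mathbf r}\mathsf{sMCE}(\mathbf q,\mathcal F)=\sup_{f,g}\Big(\mathbf E[f(\mathbf y,\mathbf r)]-\mathbf E\big[\max_u\{f(\mathbf y,u)+(u-\mathbf y)g_u(\mathbf x)\}\big]\Big).$$

Fix $f$ and $g$. Write $g_u=\langle a_u,h\rangle$ with $\|a_u\|_1\le1$, where $h$ lists the finitely many members of $\mathcal F$ that are used. The cube loss

$$\ell(y,t)=\max_u\{f(y,u)+(u-y)\langle a_u,t\rangle\}$$

is $1$-Lipschitz and satisfies $\ell(u,t)\ge f(u,u)$ for every $t$. By calibration, $\mathbf E[\ell(\mathbf y,k_\ell(\mathbf r))]\ge\mathbf E[f(\mathbf y,\mathbf r)]$. So the expression in parentheses is at most $\mathrm{Reg}(\mathbf r;\ell,h)$. ∎

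#### 4.1.2 Proof of Equivalence

*Proof of Theorem 4.1.* Since $1\in\mathcal C$, Lemma 3.1 bounds the regret by $2B\,\mathrm{gap}(\mathbf p,\mathbf q)+(4W+2B)\,\mathsf{sMCE}(\mathbf q,\mathcal C)$. This gives both upper bounds.

For the lower bound, let $\mathbf q$ take values in $V$, let $\sigma\in\Sigma$ and $h\in\mathrm{Lin}(\mathcal C,1)^V$, and set

$$\Phi(\mathbf q;\sigma,h)=\mathbf E\big[\tfrac12\sigma(\mathbf y,\mathbf p)-\tfrac12\sigma(\mathbf y,\mathbf q)+(\mathbf y-\mathbf q)h_{\mathbf q}(\mathbf x)\big].$$

This is affine in the pair $(\sigma,h)$, which ranges over a convex set. Its supremum over that pair is $\frac12\mathrm{gap}(\mathbf p,\mathbf q)+\mathsf{sMCE}(\mathbf q,\mathcal C)$. By minimax and (1), $\Delta(p,\mathcal C)$ is the supremum of the left side of (2). Lemma 4.4 completes the proof. ∎

*Proof of Theorem 4.2.* The first inequality is Lemma 4.5. For the second, every $\mathbf q\simeq\mathbf p$ is calibrated and has $\mathrm{gap}(\mathbf p,\mathbf q)=0$. Apply Lemma 3.1 with $W=1$. ∎

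*Proof of Corollary 4.3.* Apply Theorem 4.1 to $\mathcal D$ conditioned on $\mathbf p=v$. The range is now $\{v\}$, so we may take $d=1$, and the only available forecast is $\mathbf q=\mathbf p$. Average over $v$. ∎

### 4.2 More Than Two Labels

Suppose that $\mathbf y\in\{1,\dots,K\}$ and that predictions lie in the probability simplex. Read condition 3 as $|\ell(j,t)-\ell(j',t)|\le B$ for all labels $j,j'$, and define

$$\mathsf{sMCE}(\mathbf q,\mathcal C)=\frac12\sum_v\sum_{j=1}^K\sup_{c\in\mathcal C}\big|\mathbf E[c(\mathbf x)(\mathbf 1\{\mathbf y=j\}-v_j)\mathbf 1\{\mathbf q=v\}]\big|.$$

For $K=2$ this agrees with Definition 2.3.

**Theorem 4.6.** *Theorem 4.1 holds for $K$ labels with the same constants, with the condition $d\ge K|V|$ in place of $d\ge|V|$. Corollary 4.3 holds with $K$-dimensional actions.*

*Proof.* In Lemma 3.1, let $\pi$ be the conditional law of the label, let $\beta=\frac12\|\pi-v\|_1$, and let $\alpha$ be the conditional swap multicalibration error. The two estimates used there become

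$$\sum_j\pi_j\|z_j-z\|_\infty=\sum_j\|\mathbf E[h(\mathbf x)(\mathbf 1\{\mathbf y=j\}-\pi_j)]\|_\infty\le2W(\alpha+\beta)$$

and $|\ell(\pi,t)-\ell(v,t)|\le B\beta$ on $I$. The conclusion is unchanged.

For the converse, use actions $t\in[-1,1]^{V\times[K]}$. Replace $(v-y)t_v$ everywhere by $\frac12(\sum_jv_jt_{v,j}-t_{v,y})$, and likewise for $h$. This expression is $1$-Lipschitz in $t$ and has mean zero when $y\sim v$. Identity (3) holds with $t^u_{v,j}=\sigma(j,v)-\sigma(j,u)\in[-1,1]$. The supremum of the $h$-term of $\Phi$ is the $\mathsf{sMCE}$ just defined. The proofs use no other property of binary labels. ∎

### 4.3 An Algorithm for Auditing Omniprediction

**Corollary 4.7.** *Given a finitely supported $\mathcal D$, a finite class $\mathcal C$ and a predictor $p$ as rational tables, one can compute $\sup_d\mathsf{OP}_d(p,\mathrm{Lin}(\mathcal C,1))$ within a factor of $8$ in polynomial time.*

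*Proof.* It suffices to maximize the left side of (2), which depends on $\sigma$ only through its table on $\{0,1\}\times V$. Any $[0,1]$-valued table with $\sigma(v,v)\le\sigma(v,u)$ for $u,v\in V$ extends to a member of $\Sigma$: assign to each $s\notin V$ a column $u$ that minimizes $\sigma(s,u)$. With one extra variable per example for the inner maximum, the problem is a linear program of polynomial size. ∎

## 5 Characterizing Scalar Omniprediction via Multicalibration

We return to binary labels and take $d=1$. Define

$$\Delta_1(p,\mathcal C)=\inf_{\mathbf r\text{ calibrated}}\Big\{\tfrac12\,\mathrm{gap}(\mathbf p,\mathbf r)+\sup_{c\in\mathcal C}\ \min_{\mathbf q\simeq\mathbf r}\mathsf{MCE}(\mathbf q,c)\Big\}.$$

**Theorem 5.1.** *For every predictor $p$,*

$$\tfrac25\,\Delta_1(p,\mathcal C)\ \le\ \mathsf{OP}_1(p,\mathcal C)\ \le\ 8\,\Delta_1(p,\mathcal C).$$

Lemma 4.4 uses one coordinate per prediction value, so the lower bound needs a different argument. We replace $p$ by a calibrated forecast $\mathbf r$ that it nearly dominates. This forecast may be much worse than $p$ on some losses, but it is at least as good at thresholds in its own support. We then show that a worst loss for $\mathbf r$ uses only those thresholds.

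Throughout, $\varepsilon=\mathsf{OP}_1(p,\mathcal C)$ and $\mu=\mathbf E[\mathbf y]$.

**Lemma 5.2.** *For every $\delta>0$ there is a calibrated forecast $\mathbf r$ such that:*

1. *$\mathrm{gap}(\mathbf p,\mathbf r)\le\varepsilon+2\delta$.*
2. *If $u$ is in the support of $\mathbf r$, and $\chi:V\to[0,1]$ equals $1$ above $u$ and $0$ below $u$, then $\mathbf E[(\mathbf y-u)\chi(\mathbf p)]\le\mathbf E[(\mathbf r-u)_+]$.*

*Proof.* For $\theta\in(0,1)\setminus V$, consider the cube loss $(\theta-y)t$. The predictor suffers loss $\mu-\theta-2G_{\mathbf p}(\theta)$. Comparing with the hypotheses $\pm1$ gives

$$G_{\mathbf p}(\theta)+\varepsilon/2\ge(\mu-\theta)_+.\tag{4}$$

We may assume that every component interval $(a,b)$ of $(0,1)\setminus V$ is longer than $2\delta$. Let $\Theta$ consist of the points $a+\delta$ and $b-\delta$ for all components. Let $F:[0,1]\to\mathbb R$ be the lower convex hull of the points

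$$(0,\mu),\qquad(1,0),\qquad(\theta,\ G_{\mathbf p}(\theta)+\varepsilon/2)\quad\text{for }\theta\in\Theta.$$

Then $F$ is piecewise linear. Each interior kink $u$ lies in $\Theta$ and satisfies $F(u)=G_{\mathbf p}(u)+\varepsilon/2$. By (4), $F(\theta)\ge(\mu-\theta)_+$, with equality at $0$ and $1$. So all slopes of $F$ lie in $[-1,0]$.

Let $\nu$ be the distribution on $[0,1]$ with $\nu((\theta,1])=-F'(\theta^+)$ for $\theta\in[0,1)$. It is supported on $0$, $1$ and the kinks. It satisfies $\int(u-\theta)_+\,d\nu(u)=F(\theta)$, so its mean is $\mu$. We can therefore draw $\mathbf r$, independently of $\mathbf x$ given $\mathbf y$, with

$$\Pr[\mathbf r=u,\mathbf y=1]=u\,\nu(u),\qquad\Pr[\mathbf r=u,\mathbf y=0]=(1-u)\,\nu(u).$$

This forecast is calibrated, and $G_{\mathbf r}(\theta)=\mathbf E[(\mathbf r-\theta)_+]=F(\theta)$.

On a component $(a,b)$, the function $G_{\mathbf p}$ is affine with slope in $[-1,0]$. So $F-G_{\mathbf p}$ is convex and $1$-Lipschitz there. It is at most $\varepsilon/2$ at $a+\delta$ and $b-\delta$, and hence at most $\varepsilon/2+\delta$ on all of $(a,b)$. Lemma 3.2 gives part 1.

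For part 2, an interior point $u$ of the support is a kink and lies outside $V$. The left side is then $G_{\mathbf p}(u)\le F(u)$. For $u=0$ it is at most $\mu=F(0)$, and for $u=1$ it is at most $0=F(1)$. ∎

**A linear program for the worst loss.** Fix a calibrated $\mathbf r$ with support $u_1<\dots<u_n$ and masses $\nu_i>0$, and fix $c\in\mathcal C$.

Sort each label class by the value of $c$, randomizing at ties, and hand out that class's values of $\mathbf r$ in increasing order. This gives a random index $\mathbf i$ with $u_{\mathbf i}\simeq\mathbf r$. It also gives cut points $-1=\tau_{y,0}\le\dots\le\tau_{y,n}=1$ such that, almost surely,

$$\tau_{\mathbf y,\mathbf i-1}\le c(\mathbf x)\le\tau_{\mathbf y,\mathbf i}.\tag{5}$$

For $\lambda\in\mathbb R^n$, put

$$s_{y,i}=\lambda_i(u_i-y),\qquad\varphi_c(\lambda)=\mathbf E[\lambda_{\mathbf i}(\mathbf y-u_{\mathbf i})c(\mathbf x)],$$

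and let

$$\Lambda=\{\lambda\ge0:\ s_{y,1}\le\dots\le s_{y,n}\text{ for }y=0,1,\ \text{ and }\ s_{0,n}-s_{1,1}\le2\}.$$

The function $\varphi_c$ is linear. The set $\Lambda$ contains $0$ and is a polytope, since $\lambda_i=s_{0,i}-s_{1,i}\le2$. Let $M\ge0$ be the larger of $\max_\Lambda\varphi_c$ and $\max_\Lambda\varphi_{-c}$, where $\varphi_{-c}$ is defined by sorting according to $-c$.

Call a scalar cube loss *admissible* if the Lipschitz constants $L_0,L_1$ of $\ell(0,\cdot),\ell(1,\cdot)$ satisfy $L_0+L_1\le2$.

**Lemma 5.3.** *Every admissible loss satisfies $\mathrm{Reg}(\mathbf r;\ell,\pm c)\le M$.*

*Proof.* By symmetry, consider $c$. By calibration, the regret equals $\sum_i\nu_i\min_t\ell(u_i,t)-\mathbf E[\ell(\mathbf y,c(\mathbf x))]$, which is continuous under uniform approximation of $\ell$. If one action is optimal for both labels, the regret is at most $0$. So assume $L_0,L_1>0$.

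Replace $\ell(y,t)$ by $\ell(y,\Pi t)+L_y|t-\Pi t|$, where $\Pi$ clips to $[-1,1]$. This function is convex, and its minima may be taken over $\mathbb R$ without changing the regret. Now convolve with a narrow Gaussian. It thus suffices to treat functions $\ell(y,\cdot)$ that are smooth, strictly convex and $L_y$-Lipschitz, and that tend to infinity in both directions.

Let $m_y$ minimize $\ell(y,\cdot)$. If $m_0=m_1$, the regret is at most $0$. If $m_0>m_1$, replace $t$ by $-t$ and $c$ by $-c$. So assume $m_0<m_1$.

On $[m_0,m_1]$ we have $\ell'(0,\cdot)\ge0\ge\ell'(1,\cdot)$. The minimizers $k_i$ of $\ell(u_i,\cdot)$ lie in this interval and are therefore nondecreasing in $i$. Set $\lambda_i=\ell'(0,k_i)-\ell'(1,k_i)\ge0$. The condition $\ell'(u_i,k_i)=0$ gives $\ell'(y,k_i)=s_{y,i}$. Convexity and admissibility now show that $\lambda\in\Lambda$. By convexity again,

$$\mathrm{Reg}(\mathbf r;\ell,c)=\mathbf E[\ell(\mathbf y,k_{\mathbf i})-\ell(\mathbf y,c(\mathbf x))]\le\mathbf E[\lambda_{\mathbf i}(u_{\mathbf i}-\mathbf y)(k_{\mathbf i}-c(\mathbf x))]=\varphi_c(\lambda).$$

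The terms containing $k_{\mathbf i}$ vanish by calibration. ∎

**Lemma 5.4.** *There are an admissible loss $\ell^*$ and a choice $c^*\in\{c,-c\}$ with $\mathrm{Reg}(\mathbf r;\ell^*,c^*)=M$, where $\ell^*$ has the following form. For some $\lambda\ge0$ and $-1=\tau_0\le\dots\le\tau_n=1$, the slope of $\ell^*(y,\cdot)$ on $(\tau_{i-1},\tau_i)$ is $\lambda_i(u_i-y)$ for both labels $y$.*

*Proof.* After changing the sign of $c$ if needed, $M=\varphi_c(\lambda)$ at a vertex $\lambda$ of $\Lambda$. For $j<n$, let $J_{y,j}=s_{y,j+1}-s_{y,j}\ge0$.

*At each step, at most one slope changes.* Suppose that $J_{0,j}$ and $J_{1,j}$ are both positive. Then $s_{0,n}>0>s_{1,1}$. Multiply $\lambda_1,\dots,\lambda_j$ by $1+\eta/|s_{1,1}|$, and multiply $\lambda_{j+1},\dots,\lambda_n$ by $1-\eta/s_{0,n}$. For small $\eta$ of either sign, this preserves the constraints within each block, the two strict constraints at step $j$, and the value of $s_{0,n}-s_{1,1}$. This contradicts the choice of $\lambda$ as a vertex.

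*The bound $M$ is attained.* Define

$$\ell^*(y,t)=s_{y,1}t+\sum_{j<n}J_{y,j}(t-\tau_{y,j})_+,\qquad A_i(y,t)=s_{y,1}t+\sum_{j<i}J_{y,j}(t-\tau_{y,j}).$$

The slopes of $\ell^*(0,\cdot)$ lie in $[0,s_{0,n}]$, and those of $\ell^*(1,\cdot)$ lie in $[s_{1,1},0]$. So $\ell^*$ is admissible. Moreover,

$$\ell^*(y,t)-A_i(y,t)=\sum_{j<i}J_{y,j}(\tau_{y,j}-t)_++\sum_{i\le j<n}J_{y,j}(t-\tau_{y,j})_+\ \ge0.\tag{6}$$

The affine function $A_i(y,\cdot)$ has slope $\lambda_i(u_i-y)$, so $A_i(u_i,t)$ is a constant $b_i$. By (5), (6) and calibration,

$$\mathbf E[\ell^*(\mathbf y,c(\mathbf x))]=\mathbf E[A_{\mathbf i}(\mathbf y,c(\mathbf x))]=\sum_i\nu_ib_i-M.$$

Consequently,

$$\mathrm{Reg}(\mathbf r;\ell^*,c)=M+\sum_i\nu_i\Big(\min_{|t|\le1}\ell^*(u_i,t)-b_i\Big).$$

Every summand is nonnegative by (6), while Lemma 5.3 bounds the regret by $M$. So the regret equals $M$ and every summand vanishes.

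*The kinks occur in order.* For $1<i<n$, let $t_i$ minimize $\ell^*(u_i,\cdot)$ over $[-1,1]$. Since $0<u_i<1$ and $\ell^*(u_i,t_i)=b_i$, expression (6) vanishes at $t_i$ for both labels.

Call a step $j$ active if $J_{y,j}>0$ for some label $y$. This label is unique, and we set $\tau_j=\tau_{y,j}$. For active steps $j<j'$, the vanishing of (6) with $i=j+1$ gives $\tau_j\le t_{j+1}\le\tau_{j'}$. Set $\tau_0=-1$ and $\tau_n=1$, and set $\tau_j=\tau_{j-1}$ at inactive steps. The sequence is nondecreasing, and replacing each $\tau_{y,j}$ by $\tau_j$ leaves $\ell^*$ unchanged. This gives the stated slopes. ∎

*Proof of Theorem 5.1.* For the upper bound, fix a calibrated $\mathbf r$, a hypothesis $c$ and any $\mathbf q\simeq\mathbf r$. Lemma 3.1 with $\mathcal F=\{c\}$ bounds the regret by $4\,\mathrm{gap}(\mathbf p,\mathbf r)+2\,\mathsf{MCE}(\mathbf q,c)$. This gives $\mathsf{OP}_1\le8\Delta_1$.

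For the lower bound, take $\mathbf r$ from Lemma 5.2. Fix $c\in\mathcal C$, and take $\ell^*$ and $c^*$ from Lemma 5.4. Let $\omega_i=\lambda_i(\tau_i-\tau_{i-1})$. When $\omega_i>0$, let $\chi_i(t)$ be the fraction of $[\tau_{i-1},\tau_i]$ lying to the left of $t$. On $[-1,1]$,

$$\ell^*(y,t)=\ell^*(y,-1)-\sum_{i:\,\omega_i>0}\omega_i(y-u_i)\chi_i(t).$$

For any prediction $v$, some action has $\chi_i=1$ whenever $u_i<v$ and $\chi_i=0$ whenever $u_i>v$. Such an action optimizes all terms of $\ell^*(v,\cdot)$ at once, so every optimal action has this property. Part 2 of Lemma 5.2 and the calibration of $\mathbf r$ now give

$$\mathbf E[\ell^*(\mathbf y,k_{\ell^*}(\mathbf p))]\ \ge\ \mathbf E[\ell^*(\mathbf y,-1)]-\sum_i\omega_i\,\mathbf E[(\mathbf r-u_i)_+]\ =\ \mathbf E[\ell^*(\mathbf y,k_{\ell^*}(\mathbf r))].$$

Since $\ell^*/2$ is a $1$-Lipschitz cube loss and $c^*\in\mathcal C$,

$$M=\mathrm{Reg}(\mathbf r;\ell^*,c^*)\le\mathrm{Reg}(\mathbf p;\ell^*,c^*)\le2\varepsilon.$$

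Every $1$-Lipschitz scalar cube loss is admissible. So Lemma 4.5 with $\mathcal F=\{c\}$, followed by Lemma 5.3, gives

$$\min_{\mathbf q\simeq\mathbf r}\mathsf{MCE}(\mathbf q,c)\le M\le2\varepsilon.\tag{7}$$

The forecast $\mathbf r$ does not depend on $c$. Hence $\Delta_1(p,\mathcal C)\le\frac52\varepsilon+\delta$ for every $\delta>0$. ∎

For a convex class such as $\mathrm{Lin}(\mathcal C,1)$, the characterization can be restated so that each rearrangement faces the entire class.

**Corollary 5.5.** *If $\mathcal C$ is convex, then for every forecast $\mathbf r$,*

$$\sup_{c\in\mathcal C}\min_{\mathbf q\simeq\mathbf r}\mathsf{MCE}(\mathbf q,c)=\sup_{w:[0,1]\to[-1,1]}\ \min_{\mathbf q\simeq\mathbf r}\ \sup_{c\in\mathcal C}\ \mathbf E[w(\mathbf q)c(\mathbf x)(\mathbf y-\mathbf q)].$$

*In particular, for every $\delta>0$ there is a calibrated forecast $\mathbf q$ with $\mathrm{gap}(\mathbf p,\mathbf q)\le\varepsilon+2\delta$ and $|\mathbf E[c(\mathbf x)(\mathbf y-\mathbf q)]|\le2\varepsilon$ for all $c\in\mathcal C$.*

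*Proof.* We have $\mathsf{MCE}(\mathbf q,c)=\sup_w\mathbf E[w(\mathbf q)c(\mathbf x)(\mathbf y-\mathbf q)]$. Apply minimax to $(\mathbf q,w)$ for fixed $c$, exchange the two suprema, and apply minimax to $(\mathbf q,c)$ for fixed $w$. For the last claim, take $w=1$ and use (7). ∎

## 6 Relating Notions of Certificates

**Side information is needed.** A *randomized predictor* is a forecast that is independent of $\mathbf y$ given $\mathbf x$. When labels are noisy, these do not suffice as certificates.

**Lemma 6.1.** *There are $\mathcal D$, $\mathcal C$ and a calibrated $p$ with $\mathsf{OP}_d(p,\mathrm{Lin}(\mathcal C,1))=0$ for all $d$, such that $p$ dominates no randomized predictor with zero swap multicalibration error.*

*Proof.* Let $\mathcal D$ be uniform on the five examples below, and let $\mathcal C=\{0,\pm1,\pm c\}$.

| $(x,y)$ | $(a,0)$ | $(a,1)$ | $(b,0)$ | $(b',0)$ | $(e,1)$ |
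|---|---|---|---|---|---|
| $c(x)$ | $-1$ | $-1$ | $0$ | $0$ | $1$ |
| $p(x)$ | $1/2$ | $1/2$ | $0$ | $1/2$ | $1/2$ |
| rearrangement | $0$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

The predictor is calibrated, and the last row has zero swap multicalibration error. Theorem 4.1 gives the first claim.

Suppose that $p$ dominates a randomized predictor $\mathbf q$ with $\mathsf{sMCE}(\mathbf q,\mathcal C)=0$. Then $\mathbf q$ is calibrated. Under the proper loss $|y-\mathbf 1\{v>1/2\}|$, the predictor $p$ suffers $2/5$ and $\mathbf q$ suffers $2/5-\mathbf E[(2\mathbf q-1)_+]$. So $\mathbf q\le1/2$ almost surely. Multicalibration then gives

$$0=\mathbf E\Big[c(\mathbf x)\frac{\mathbf y-\mathbf q}{1-\mathbf q}\Big]=\frac15\,\mathbf E\Big[\frac{\mathbf q}{1-\mathbf q}\ \Big|\ \mathbf x=a,\ \mathbf y=0\Big].$$

Thus $\mathbf q=0$ on $(a,0)$, and by independence also on $(a,1)$. This contradicts calibration. ∎

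**Scalar omniprediction does not give a single certificate.** The supremum and the minimum in $\Delta_1$ cannot be exchanged, even for a convex class.

**Lemma 6.2.** *There are $\mathcal D$, a convex class $\mathcal C$ and a calibrated $p$ with $\mathsf{OP}_1(p,\mathcal C)=0$ and $\mathsf{OP}_2(p,\mathcal C)>0$. Consequently, $\mathrm{gap}(\mathbf p,\mathbf q)+\mathsf{sMCE}(\mathbf q,\mathcal C)$ is bounded away from zero over all forecasts $\mathbf q$.*

*Proof.* Take ten equally likely individuals, each with two features $(x_1,x_2)$.

- The negatives are at $\mathsf T=(0,1)$, $\mathsf L=(-1,-1)$ and $\mathsf R=(1,-1)$, with two more at $\mathsf N=(0,\frac12)$.
- The positives are at $z_1=(-\frac12,0)$ and $z_2=(0,0)$, with three more at $z_3=(\frac12,0)$.

Let $\mathcal C=\mathrm{Lin}(\{1,x_1,x_2\},1)$. The predictor has three levels, with values $\frac13,\frac12,\frac35$. They contain $2,1,2$ negatives and $1,1,3$ positives respectively, chosen arbitrarily. So $p$ is calibrated. A rearrangement has $\mathsf{MCE}(\mathbf q,c)=0$ exactly when, on each level, $c$ has the same mean over positives as over negatives.

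*Each $c\in\mathcal C$ has such a rearrangement.* Put the positives at $z_i$ on level $i$. Since $z_2=(\mathsf L+\mathsf R+4\mathsf N)/6$ and $c$ is affine, $c(z_2)$ lies between $c(\mathsf N)$ and one of $c(\mathsf R)$ and $c(\mathsf L)$.

In the first case, put $\mathsf T$ and $\mathsf L$, whose mean is $z_1$, on level 1. Fill level 2 with the mixture of $\mathsf N$ and $\mathsf R$ on which $c$ has mean $c(z_2)$. The negatives sum to $0=2z_1+z_2+2z_3$, so $c$ has mean $c(z_3)$ on those that remain.

In the second case, put $\mathsf T$ and $\mathsf R$ on level 3 and mix $\mathsf N$ with $\mathsf L$ in the same way. Lemma 3.1 now gives $\mathsf{OP}_1(p,\mathcal C)=0$.

*No rearrangement works for both coordinates.* Suppose that one does, and let $z_i'$ be the common mean of the two labels on level $i$. Each $z_i'$ lies on the segment $[z_1,z_3]$. Summing over negatives and over positives gives

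$$2z_1'+z_2'+2z_3'=0,\qquad z_1'+z_2'+3z_3'=(1,0).$$

So $z_3'-z_1'=(1,0)$, which forces $z_1'=z_1$ and $z_3'=z_3$. These points are the midpoints of the edges $\mathsf{TL}$ and $\mathsf{TR}$ of the triangle $\mathsf{TLR}$, and $\mathsf N$ lies in its interior. Hence levels 1 and 3 each need the entire mass of $\mathsf T$, a contradiction.

The minimum in Lemma 4.5 is attained, so for $\mathcal F=\{x_1,x_2\}$ it is positive. Thus $\mathsf{OP}_2(p,\mathcal C)>0$. The last claim follows from Lemma 3.1. ∎
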